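\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm,mathtools}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\w}{{\bm w}}
\newcommand{\x}{{\bm x}}
\newcommand{\X}{{\bm X}}
\newcommand{\y}{{\bm y}}
\newcommand{\s}{{\bm s}}
\newcommand{\bt}{{\bm t}}
\newcommand{\G}{\mathcal{G}^\alpha}
\newcommand{\N}{\mathcal{N}^\alpha}
\newcommand{\Qind}{\mathcal{Q}_{\mathrm{ind}}}
\newcommand{\Qiid}{\mathcal{Q}_{\mathrm{iid}}}
\newcommand{\mmax}{\mu_{\max}}
\newcommand{\xd}{x^{\downarrow}}

\title{On the Optimality of Gaffke's Bound Across Sample Orders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

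\begin{abstract}
Let $\X=(X_1,\ldots,X_n)$ have independent non-negative components. Gaffke's lower confidence bound (LCB) on their maximum mean is known to be optimal among the valid bounds that share its ordering of samples. We ask how much can be gained by using a different order, and prove that the gain is at most a factor of $e$. At every sample size, confidence level and sample, no symmetric non-decreasing LCB exceeds $e$ times Gaffke's bound, even if it is valid only for i.i.d.\ data. No valid bound has this property with a smaller universal constant. It follows that Gaffke's bound determines the Buehler bound of every monotone order up to a factor of $e$, and that assuming identical distributions raises such a bound by at most a factor of $e$. Both of these constants are also sharp.
\end{abstract}

\section{Introduction}

We compare Gaffke's lower confidence bound~\cite{gaffke,lmt} with the bounds generated by other orderings of the sample space. Bissias and Learned-Miller~\cite{blm} proved that Gaffke's bound is the largest valid bound consistent with its own order, for both independent and i.i.d.\ non-negative observations. This leaves open whether the order itself is a good one. For example, their Theorem~5 also certifies the conditional optimality of $\alpha^{1/n}\min_i x_i$, which vanishes as soon as one observation is zero. We therefore ask by what factor a bound built on another order can exceed Gaffke's. We allow every \emph{monotone} order, meaning one that ignores the labels of the observations and never demotes a sample when an observation increases. The order may even be tailored to the sample at which the comparison is made.

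The answer is $e$. No valid monotone bound exceeds $e$ times Gaffke's at any sample, for any $n$ and any miscoverage level $\alpha$ (Theorem~\ref{thm:competitive}). No valid procedure satisfies the same guarantee with a smaller constant (Theorem~\ref{thm:minimax}), so Gaffke's bound is minimax for a criterion that singles out no particular order. We also extend the main identity of~\cite{blm} to all monotone orders: the optimal bound for such an order lies between the infimum of Gaffke's bound over the upper set and $e$ times that infimum (Theorem~\ref{thm:sandwich}). In particular, the i.i.d.\ assumption, which is worth nothing for Gaffke's order, is worth at most a factor of $e$ for any monotone order. These constants are sharp as well (Theorem~\ref{thm:sharp}). Sharpness here refers to constants that are uniform in $n$ and $\alpha$. We do not determine the best constant at a fixed level.

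The closest comparisons across orders that we know of are due to Ming et al.~\cite{ming}. They construct valid procedures that dominate Gaffke's and quantify the improvement when $n=2$. They also prove that Gaffke's interval is asymptotically efficient, in three regimes, under a fixed law on $[0,1]$. Our competitors need not dominate Gaffke's bound, so they may give up almost all samples in order to do well at one. Our guarantee is also non-asymptotic and does not depend on the range or skewness of the data.

Optimal bounds for a fixed order go back to Buehler~\cite{buehler}. On finite supports, Learned-Miller and Bissias~\cite{lmb} characterize the admissible bounds and show that none is uniformly best, and Bissias~\cite{bissias} brackets the optimal bound of a monotone order by lexicographic bounds at nearby samples. Phan and Learned-Miller~\cite{phan} approximate the optimal bound of a given monotone statistic by integer programming. The device of optimizing the mean against a set of outcomes chosen separately for each sample, which we use to control all orders at once, appears in Fienberg et al.~\cite{fienberg}.

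Our proof compares two events for uniform order statistics. Gaffke's bound is defined by a half-space, while the event that one sample dominates another is a box. Boxes of this kind were used to construct valid bounds by Anderson~\cite{anderson} and Gat~\cite{gat}, and exact formulas for their probabilities are classical~\cite{shorack,stanley}. The main new ingredient is a product lower bound for the probability of a box, derived from a standard martingale of the empirical process. It matches, factor by factor, an entropy upper bound for the half-space. The latter is a Chernoff-type estimate, akin to Gaffke's comparison of his statistic with a likelihood ratio~\cite{gaffke,ming}. Gr\"unbaum's inequality absorbs the remaining constant; it was previously applied to Gaffke's statistic by Fu et al.~\cite{fu}. The validity of Gaffke's bound is the theorem of Vlassis and Thomas~\cite{vt}.

\section{Preliminaries}

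We work in the framework of~\cite{blm}. Throughout, $n\geq1$, $\alpha\in(0,1)$, $\Omega\coloneqq\mathbb{R}_+^n$ and $[k]\coloneqq\{1,\ldots,k\}$. Empty products equal 1. Let $\Qind$ be the class of all product laws on $\Omega$, and let $\Qiid$ be the subclass of laws $F^{\otimes n}$. The parameter of interest is $\mmax[Q]\coloneqq\max_{i\in[n]}E_Q[X_i]$. For $Q=F^{\otimes n}$ this is the mean $\mu[F]$ of $F$.

We list the entries of $\x\in\Omega$ in decreasing order as $\xd_1\geq\cdots\geq\xd_n$, and write $\x\leq\y$ when $\xd_i\leq y^{\downarrow}_i$ for every $i\in[n]$. The \emph{dominating set} of $\x$ is
\[
\Omega^+(\x)\coloneqq\{\y\in\Omega:\x\leq\y\}.
\]

\begin{definition}
A measurable $\psi:\Omega\to\bar{\mathbb{R}}$ is a \emph{$\mathcal{Q}$-valid $\alpha$-LCB} if $Q[\psi(\X)>\mmax[Q]]\leq\alpha$ for all $Q\in\mathcal{Q}$. It is \emph{monotone} if $\x\leq\y$ implies $\psi(\x)\leq\psi(\y)$, or equivalently if it is symmetric and non-decreasing in each coordinate.
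\end{definition}

\begin{definition}
Let $D$ be a total preorder on $\Omega$ whose \emph{upper sets} $\Omega(\x,D)\coloneqq\{\y:\x\lesssim_D\y\}$ are Borel. We call $D$ \emph{monotone} if $\x\leq\y$ implies $\x\lesssim_D\y$. The \emph{nested bound}, or Buehler bound, of $D$ over $\mathcal{Q}$ is
\[
\N(\x;\mathcal{Q},D)\coloneqq\inf\{\mmax[Q]:Q\in\mathcal{Q},\ Q[\Omega(\x,D)]>\alpha\}.
\]
\end{definition}

When measurable, the nested bound is the largest $\mathcal{Q}$-valid $\alpha$-LCB that is non-decreasing along $D$~\cite[Theorem~4]{blm}.

\begin{definition}
Let $\lambda$ be the uniform probability measure on the simplex $\Sigma\coloneqq\{\s\in\mathbb{R}_+^n:\sum_i s_i\leq1\}$, and put $S_\x(\s)\coloneqq\sum_i\xd_i s_i$. \emph{Gaffke's bound} is
\[
\G(\x)\coloneqq\inf\{\tau\geq0:\lambda[S_\x\leq\tau]>\alpha\}.
\]
\end{definition}

This is the bound studied in~\cite{blm}, written in terms of uniform spacings. If $\x\neq\bm0$, then the distribution function of $S_\x$ is continuous and increases strictly from 0 to 1 on $[0,\xd_1]$. In that case $\G(\x)$ is positive and is the unique solution $\tau$ of $\lambda[S_\x\leq\tau]=\alpha$.

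\begin{definition}
For $c>0$, a statistic $\varphi$ is \emph{$c$-competitive} at $(n,\alpha)$ if $\psi(\x)\leq c\,\varphi(\x)$ for every $\x\in\Omega$ and every monotone $\Qiid$-valid $\alpha$-LCB $\psi$.
\end{definition}

\begin{remark}
Neither half of monotonicity can be dropped. The asymmetric bound $\alpha x_1$ is valid by Markov's inequality. At $(1,0,\ldots,0)$ it equals $\alpha$, whereas Gaffke's bound equals $1-(1-\alpha)^{1/n}$, which tends to 0 as $n$ grows. Next, suppose that $n!/n^n\leq\alpha$ and that $\x$ has distinct entries. Every i.i.d.\ law gives the permutations of $\x$ total probability at most $n!/n^n$. So the symmetric statistic equal to $\infty$ on those permutations and to 0 elsewhere is $\Qiid$-valid.
\end{remark}

We rely on two results from the literature.

\begin{theorem}[Vlassis and Thomas~\cite{vt}; in this form, {\cite[Theorem~6]{blm}}]
\label{thm:vt}
$\G$ is a $\Qind$-valid $\alpha$-LCB.
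\end{theorem}

\begin{theorem}[Gr\"unbaum~\cite{grunbaum}; for (b), {\cite[Lemma~5.12]{lv}}]
\label{thm:grunbaum}
Let $P$ be a probability measure on $\mathbb{R}^n$ and let $H$ be a closed half-space containing its mean.
\begin{enumerate}
\item[(a)] If $P$ is uniform on a convex body, then $P[H]\geq(n/(n+1))^n$.
\item[(b)] If $P$ has a log-concave density, then $P[H]\geq1/e$.
\end{enumerate}
\end{theorem}

\section{Boundary Crossing}
\label{sec:boundary}

A valid monotone bound cannot exceed $\mu[F]$ at $\x$ if $F^{\otimes n}[\Omega^+(\x)]>\alpha$. We therefore look for a law with small mean whose samples are likely to dominate $\x$. In this section we express domination as a boundary crossing problem and bound its probability from below. Let $U_1,\ldots,U_n$ be independent and uniform on $(0,1]$, with order statistics $U_{(1)}\leq\cdots\leq U_{(n)}$. We write $m_i\coloneqq n-i+1$.

\begin{definition}
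A \emph{boundary} is a vector $\bt$ with $0=t_0\leq t_1\leq\cdots\leq t_n\leq1$. Its \emph{non-crossing probability} is
\[
B(\bt)\coloneqq\mathbb{P}[U_{(i)}\leq t_i\text{ for all }i\in[n]].
\]
\end{definition}

\begin{proposition}
\label{prop:law}
For any $\x\in\Omega$ and boundary $\bt$, the law
\[
F_{\x,\bt}\coloneqq(1-t_n)\delta_0+\sum_{i=1}^n(t_i-t_{i-1})\delta_{\xd_i}
\]
satisfies $F_{\x,\bt}^{\otimes n}[\Omega^+(\x)]\geq B(\bt)$.
\end{proposition}

\begin{proof}
Let $\xi(u)\coloneqq\xd_i$ for $u\in(t_{i-1},t_i]$ and $\xi(u)\coloneqq0$ for $u>t_n$. The variables $\xi(U_j)$ are i.i.d.\ with law $F_{\x,\bt}$, and $\xi(u)\geq\xd_i$ whenever $u\leq t_i$. So $U_{(i)}\leq t_i$ implies that at least $i$ of these variables are greater than or equal to $\xd_i$.
\end{proof}

For the rest of the section, fix
\[
q\coloneqq1-\frac2e,\qquad a(t)\coloneqq\frac{q(1-t)}{1-qt}\quad(0\leq t<1),
\]
so that $0<a(t)\leq a(0)=q$. Given a boundary, let $\ell$ be the number of $i\in[n]$ with $t_i<1$. Note that $B(\bt)=1$ when $\ell=0$. Put $a_i\coloneqq a(t_i)$ for $0\leq i\leq\ell$, and for $i\in[\ell]$ define
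\[
\eta_i\coloneqq\left(\frac{a_i}{a_{i-1}}\right)^{m_i},\qquad
\gamma_i\coloneqq\frac{1-\eta_i}{1-a_{i-1}}.
\]
In particular, $1-\eta_1=(2/e)\gamma_1$.

\begin{proposition}
\label{prop:product}
Every boundary with $\ell\geq1$ satisfies
\[
B(\bt)\geq(1-\eta_1)\prod_{i=2}^{\ell}\min\{1,\gamma_i\}.
\]
\end{proposition}

\begin{proof}
For $0\leq i\leq\ell$, let $C_i$ be the number of $U_j$ that exceed $t_i$, and let $N_i\coloneqq m_i-C_i$. Then $N_0=1$, and for $i\geq1$ we have $U_{(i)}\leq t_i$ exactly when $N_i\geq1$. Define
\[
E_i\coloneqq\{N_0\geq1,\ldots,N_i\geq1\},\qquad
V_i\coloneqq\mathbb{E}\bigl[\mathbf{1}_{E_i}(1-a_i^{N_i})\bigr].
\]
The constraints with $i>\ell$ always hold, so $B(\bt)=\mathbb{P}[E_\ell]\geq V_\ell$.

Fix $i\in[\ell]$. Given $C_0,\ldots,C_{i-1}$, the count $C_i$ is binomial with $C_{i-1}$ trials and success probability $\rho\coloneqq(1-t_i)/(1-t_{i-1})$. The identity
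\[
\frac1{a(t)}=1+\frac{1-q}{q(1-t)}
\]
shows that $1-\rho+\rho/a_i=1/a_{i-1}$. Since $m_i-C_{i-1}=N_{i-1}-1$, we obtain
\[
\mathbb{E}\bigl[a_i^{N_i}\mid C_0,\ldots,C_{i-1}\bigr]
=a_i^{m_i}a_{i-1}^{-C_{i-1}}
=\eta_i\,a_{i-1}^{N_{i-1}-1}.
\]
On $E_{i-1}$ we have $N_i\geq N_{i-1}-1\geq0$, and $1-a_i^{N_i}$ vanishes when $N_i=0$. We may therefore replace $E_i$ by $E_{i-1}$ in the definition of $V_i$, which gives
\begin{equation}
\label{eq:recursion}
V_i=\mathbb{E}\bigl[\mathbf{1}_{E_{i-1}}\bigl(1-\eta_i\,a_{i-1}^{N_{i-1}-1}\bigr)\bigr].
\end{equation}
Thus $V_1=1-\eta_1$. Moreover, for $z\in[0,1]$,
\[
1-\eta_i z\geq\min\{1,\gamma_i\}\,(1-a_{i-1}z),
\]
because both sides are affine in $z$ and the inequality holds at $z=0$ and $z=1$. Taking $z=a_{i-1}^{N_{i-1}-1}$ in Equation~\ref{eq:recursion} yields $V_i\geq\min\{1,\gamma_i\}V_{i-1}$. Applying this for $i=2,\ldots,\ell$ completes the proof.
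\end{proof}

We apply Proposition~\ref{prop:product} to boundaries obtained by multiplying a vector of weights by $e$.

\begin{definition}
\label{def:weights}
A \emph{weight vector} is a point $\w$ in the interior of $\Sigma$. Write $W_i\coloneqq w_1+\cdots+w_i$, with $W_0\coloneqq0$. The \emph{dilated boundary} $\bt(\w)$ is given by $t_i\coloneqq\min\{1,eW_i\}$. For $i\in[n]$ we also define
\[
r_i\coloneqq\frac{w_i}{1-W_{i-1}},\qquad
g_i\coloneqq e\,m_i r_i(1-r_i)^{m_i-1},\qquad
h_i\coloneqq1-\max\{0,1-2r_i\}^{m_i}.
\]
\end{definition}

Since $r_i(1-r_i)^{m_i-1}=w_i(1-W_i)^{m_i-1}/(1-W_{i-1})^{m_i}$, products of the $g_i$ telescope:
\begin{equation}
\label{eq:telescope}
\prod_{i=1}^k g_i=\frac{n!}{(n-k)!}\,(1-W_k)^{n-k}\prod_{i=1}^k(ew_i),\qquad 0\leq k\leq n.
\end{equation}

\begin{proposition}
\label{prop:step}
For the dilated boundary of any weight vector and any $i\in[\ell]$,
\[
1-\eta_i\geq h_i
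\qquad\text{and}\qquad
\gamma_i\geq\min\{1,eh_i/2\}\geq\min\{1,g_i\}.
\]
\end{proposition}

\begin{proof}
Abbreviate $W\coloneqq W_{i-1}$, and let $\chi\coloneqq(1-W)/(1-eW)\geq1$. For $j\leq\ell$ we have $t_j=eW_j<1$ and
\[
a_j=q\,\frac{1-eW_j}{1-(e-2)W_j}.
\]
A direct calculation then gives
\[
1-\frac{a_i}{a_{i-1}}=\frac{2w_i}{(1-eW)(1-(e-2)W_i)}\geq\frac{2w_i}{1-eW}=2r_i\chi.
\]
In particular $2r_i<1$. Bernoulli's inequality gives $1-2r_i\chi\leq(1-2r_i)^\chi$, and hence
\[
1-\eta_i\geq1-(1-h_i)^\chi\geq h_i.
\]
This is the first claim.

The function $h\mapsto1-(1-h)^\chi$ is increasing and concave on $[0,1]$. It equals 0 at $h=0$ and $1-q^\chi$ at $h=2/e$. Therefore
\begin{equation}
\label{eq:chord}
1-\eta_i\geq\min\{1,eh_i/2\}\,(1-q^\chi).
\end{equation}
Now $\chi-1=(e-1)W/(1-eW)$ and $(e-1)\log(1/q)=2.28\ldots>2$, so
\[
q^{1-\chi}\geq\exp\left(\frac{2W}{1-eW}\right)\geq1+\frac{2W}{1-eW}=\frac{q}{a_{i-1}}.
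\]
Thus $q^\chi\leq a_{i-1}$, and Inequality~\ref{eq:chord} gives $\gamma_i\geq\min\{1,eh_i/2\}$. Finally, convexity of $u\mapsto(1-u)^{m_i-1}$ on $[0,1]$ gives
\[
h_i=m_i\int_0^{2r_i}(1-u)^{m_i-1}\,du\geq2m_ir_i(1-r_i)^{m_i-1}=\frac2e\,g_i.\qedhere
\]
\end{proof}

\begin{proposition}
\label{prop:persist}
Consider the dilated boundary of a weight vector with $w_1\leq\cdots\leq w_n$. If $1\leq i<\ell$ and $\gamma_i\geq1$, then $\gamma_{i+1}\geq1$.
\end{proposition}

\begin{proof}
Let $A(t)\coloneqq-\log a(t)>0$ and $b(t)\coloneqq1/A(t)$. Differentiation gives $A'=(1-a)/(1-t)$ and $A''=(1-a^2)/(1-t)^2$. So $b$ is decreasing, and
\[
b''=\frac{2(A')^2-AA''}{A^3}=\frac{(1-a)\bigl(2(1-a)-(1+a)A\bigr)}{(1-t)^2A^3}\leq0,
\]
because $(1-a)/(1+a)=\tanh(A/2)\leq A/2$. Write $b_j\coloneqq b(t_j)$. Since $b$ is decreasing and concave, and $t_{i+1}-t_i=ew_{i+1}\geq ew_i=t_i-t_{i-1}$, we have
\begin{equation}
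\label{eq:drops}
b_i-b_{i+1}\geq b_{i-1}-b_i.
\end{equation}
For $j\in[\ell]$, the condition $\gamma_j\geq1$ says that $a_j^{m_j}\leq a_{j-1}^{m_j+1}$, or equivalently that $m_jb_{j-1}\geq(m_j+1)b_j$. Using $m_{i+1}=m_i-1$, this becomes
\[
\gamma_i\geq1\iff m_i(b_{i-1}-b_i)\geq b_i,
\qquad
\gamma_{i+1}\geq1\iff m_i(b_i-b_{i+1})\geq b_i.
\]
By Inequality~\ref{eq:drops}, the first condition implies the second.
\end{proof}

\begin{theorem}
\label{thm:crossing}
Let $\w$ be a weight vector.
\begin{enumerate}
\item[(a)] If $w_1\leq\cdots\leq w_n$, then $\displaystyle B(\bt(\w))\geq\frac2e\min_{0\leq k\leq n}\prod_{i=1}^k g_i$.
\item[(b)] If $r_i=1/(m_i+1)$ for all $i\geq2$, then $B(\bt(\w))\geq h_1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Both lower bounds are at most 1, so we may assume that $\ell\geq1$.

For (a), Proposition~\ref{prop:persist} shows that the indices with $\gamma_i<1$ form an initial segment $[k]$ of $[\ell]$, possibly empty. For these indices Proposition~\ref{prop:step} forces $\gamma_i\geq g_i$. Since $1-\eta_1=(2/e)\gamma_1$, Proposition~\ref{prop:product} gives
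\[
B(\bt(\w))\geq\frac2e\prod_{i=1}^{\ell}\min\{1,\gamma_i\}=\frac2e\prod_{i=1}^k\gamma_i\geq\frac2e\prod_{i=1}^kg_i.
\]

For (b), each $i\geq2$ has
\[
h_i=1-\left(\frac{m_i-1}{m_i+1}\right)^{m_i}\geq1-e^{-2}>\frac2e.
\]
By Proposition~\ref{prop:step}, $\gamma_i\geq1$ for $2\leq i\leq\ell$. Propositions~\ref{prop:product} and~\ref{prop:step} then give $B(\bt(\w))\geq1-\eta_1\geq h_1$.
\end{proof}

\section{Weights for a Given Sample}
\label{sec:weights}

In this section we fix $\x\neq\bm0$ and write $S\coloneqq S_\x$ and $\tau\coloneqq\G(\x)$. We construct a weight vector with $S(\w)\leq\tau$ whose dilated boundary has non-crossing probability greater than $\alpha$. There are two constructions, depending on the position of $\tau$ relative to
\[
\bar S\coloneqq\int S\,d\lambda=\frac1{n+1}\sum_{i=1}^n x_i.
\]

\begin{proposition}
\label{prop:below}
If $\tau\leq\bar S$, then there is a weight vector $\w$ with $S(\w)=\tau$ and $B(\bt(\w))>\alpha$.
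\end{proposition}

\begin{proof}
For $\theta\geq0$, let $P_\theta$ be the law on $\Sigma$ with Lebesgue density
\[
f(\s)\coloneqq\frac{n!}{Z}\,e^{-\theta S(\s)},\qquad Z\coloneqq\int e^{-\theta S}\,d\lambda,
\]
and let $E_\theta$ denote its expectation. The mean $E_\theta[S]$ is continuous in $\theta$, equals $\bar S$ at $\theta=0$, and tends to $\min_\Sigma S=0$ as $\theta\to\infty$. Since $0<\tau\leq\bar S$, we can fix $\theta$ with $E_\theta[S]=\tau$. Let $\w\coloneqq E_\theta[\s]$. This is a weight vector, and $S(\w)=\tau$.

We first check that $\w$ is non-decreasing. For $i<j$, let $\s'$ be $\s$ with coordinates $i$ and $j$ exchanged. By the symmetry of $\lambda$,
\[
2Z(w_j-w_i)=\int(s_j-s_i)\bigl(e^{-\theta S(\s)}-e^{-\theta S(\s')}\bigr)\,d\lambda.
\]
The integrand is non-negative, because $S(\s')-S(\s)=(\xd_i-\xd_j)(s_j-s_i)$.

Next, $f$ is log-concave and $P_\theta[S=\tau]=0$, so Theorem~\ref{thm:grunbaum}(b) gives $P_\theta[S\leq\tau]\leq1-1/e$. Hence
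\begin{equation}
\label{eq:tilt}
\alpha=\lambda[S\leq\tau]=Z\,E_\theta\bigl[e^{\theta S}\mathbf{1}_{\{S\leq\tau\}}\bigr]\leq\left(1-\frac1e\right)Ze^{\theta\tau}.
\end{equation}

To bound $Ze^{\theta\tau}$, fix $0\leq k\leq n$, put $T\coloneqq s_1+\cdots+s_k$, and define on the interior of $\Sigma$
\[
f^*(\s)\coloneqq\frac{(n-k)!}{(1-T)^{n-k}}\prod_{i=1}^k\frac{e^{-s_i/w_i}}{w_i}.
\]
For fixed $s_1,\ldots,s_k$, the other coordinates range over a simplex of volume $(1-T)^{n-k}/(n-k)!$. Integrating them out leaves a product of exponential densities, so $\int_\Sigma f^*(\s)\,d\s\leq1$. By Jensen's inequality, $E_\theta[\log(f^*/f)]\leq0$. Therefore
\begin{align*}
\log\frac{Ze^{\theta\tau}}{n!}=-E_\theta[\log f]
&\leq-E_\theta[\log f^*]\\
&=\sum_{i=1}^k\log(ew_i)+(n-k)E_\theta[\log(1-T)]-\log(n-k)!\\
&\leq\sum_{i=1}^k\log(ew_i)+(n-k)\log(1-W_k)-\log(n-k)!,
\end{align*}
where the last line is Jensen's inequality again. By Equation~\ref{eq:telescope}, this says that $Ze^{\theta\tau}\leq\prod_{i=1}^kg_i$.

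Since $k$ was arbitrary, Theorem~\ref{thm:crossing}(a) and Inequality~\ref{eq:tilt} give
\[
B(\bt(\w))\geq\frac2e\,Ze^{\theta\tau}\geq\frac{2}{e-1}\,\alpha>\alpha.\qedhere
\]
\end{proof}

\begin{proposition}
\label{prop:above}
If $\tau>\bar S$, then there is a weight vector $\w$ with $S(\w)\leq\tau$ and $B(\bt(\w))>\alpha$.
\end{proposition}

\begin{proof}
Define
\[
p\coloneqq\max\left\{\frac1{n+1},\,1-(1-\alpha)^{1/n}\right\},\qquad
\w\coloneqq\left(p,\frac{1-p}{n},\ldots,\frac{1-p}{n}\right).
\]
This is a weight vector with $r_1=p$ and $r_i=1/(m_i+1)$ for $i\geq2$. By Theorem~\ref{thm:crossing}(b),
\[
B(\bt(\w))\geq1-\max\{0,1-2p\}^n>1-(1-p)^n\geq\alpha.
\]

It remains to bound $S(\w)$. If $p=1/(n+1)$, then $S(\w)=\bar S<\tau$. Otherwise $(1-p)^n=1-\alpha$, and $\sigma\coloneqq(1-p)(n+1)/n$ lies in $(0,1)$. The simplex
\[
\Sigma'\coloneqq(1-\sigma)(1,0,\ldots,0)+\sigma\Sigma
\]
is contained in $\Sigma$, has centroid $\w$, and satisfies $\lambda[\Sigma']=\sigma^n$. Applying Theorem~\ref{thm:grunbaum}(a) to $\Sigma'$ gives
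\[
\lambda[S\geq S(\w)]\geq\left(\frac{n\sigma}{n+1}\right)^n=1-\alpha.
\]
Thus $\lambda[S\leq S(\w)]\leq\alpha$, which means that $S(\w)\leq\tau$.
\end{proof}

\section{Gaffke's Bound and Arbitrary Monotone Orders}

We now combine Sections~\ref{sec:boundary} and~\ref{sec:weights}. The first result provides, for each sample, one finitely supported law that constrains every monotone bound at that sample. The comparisons between bounds, orders and models all follow from it.

\begin{theorem}
\label{thm:witness}
For every $n\geq1$, $\alpha\in(0,1)$ and $\x\in\Omega$, there is a law $F$ supported on $\{0,x_1,\ldots,x_n\}$ such that
\[
\mu[F]\leq e\,\G(\x)\qquad\text{and}\qquad F^{\otimes n}[\Omega^+(\x)]>\alpha.
\]
\end{theorem}

\begin{proof}
If $\x=\bm0$, take $F=\delta_0$. Otherwise take $\w$ from Proposition~\ref{prop:below} or~\ref{prop:above}, and put $\bt\coloneqq\bt(\w)$ and $F\coloneqq F_{\x,\bt}$. Proposition~\ref{prop:law} gives $F^{\otimes n}[\Omega^+(\x)]\geq B(\bt)>\alpha$. Since $t_i-t_{i-1}\leq ew_i$,
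\[
\mu[F]=\sum_{i=1}^n\xd_i(t_i-t_{i-1})\leq e\,S_\x(\w)\leq e\,\G(\x).\qedhere
\]
\end{proof}

\begin{theorem}
\label{thm:competitive}
Gaffke's bound is $e$-competitive at every $(n,\alpha)$. That is, every monotone $\Qiid$-valid $\alpha$-LCB $\psi$ satisfies
\[
\psi(\x)\leq e\,\G(\x)\qquad\text{for all }\x\in\Omega.
\]
\end{theorem}

\begin{proof}
Take $F$ from Theorem~\ref{thm:witness}. If $\psi(\x)>e\,\G(\x)$, then monotonicity gives $\psi>\mu[F]$ throughout $\Omega^+(\x)$. This set has probability greater than $\alpha$ under $F^{\otimes n}$, which contradicts validity.
\end{proof}

\begin{remark}
The proof uses the validity of $\psi$ only at a law supported on $\{0,x_1,\ldots,x_n\}$. So the same inequality holds for monotone bounds designed for a known support containing 0, such as $[0,1]$ or the finite sets of~\cite{lmb}, at every sample from that support.
\end{remark}

\begin{theorem}
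\label{thm:sandwich}
Let $D$ be a monotone total preorder, and define
\[
\G_D(\x)\coloneqq\inf\{\G(\y):\y\in\Omega(\x,D)\}.
\]
Then for every $\x\in\Omega$,
\[
\G_D(\x)\;\leq\;\N(\x;\Qind,D)\;\leq\;\N(\x;\Qiid,D)\;\leq\;e\,\G_D(\x).
\]
\end{theorem}

\begin{proof}
Suppose that $Q\in\Qind$ has $Q[\Omega(\x,D)]>\alpha$. By Theorem~\ref{thm:vt}, some $\y\in\Omega(\x,D)$ satisfies $\G(\y)\leq\mmax[Q]$. This proves the first inequality. The second holds because $\Qiid\subseteq\Qind$.

For the third, let $\y\in\Omega(\x,D)$. Monotonicity and transitivity of $D$ give $\Omega^+(\y)\subseteq\Omega(\x,D)$. Applying Theorem~\ref{thm:witness} to $\y$ therefore yields $\N(\x;\Qiid,D)\leq e\,\G(\y)$. Now take the infimum over $\y$.
\end{proof}

For the order induced by $\G$ we have $\G_D=\G$, and the main result of~\cite{blm} is that the first two inequalities are then equalities. Theorem~\ref{thm:sandwich} covers every monotone order, including those that no statistic induces, such as the lexicographic orders on sorted samples. The comparison between its two models can also be stated without reference to confidence bounds.

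\begin{corollary}
Let $E\subseteq\Omega$ be a Borel set that is closed under permuting and increasing coordinates. If $Q\in\Qind$ has $\mmax[Q]\leq1$ and $Q[E]>\alpha$, then some law $F$ with at most $n+1$ support points has $\mu[F]\leq e$ and $F^{\otimes n}[E]>\alpha$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:vt}, some $\x\in E$ has $\G(\x)\leq1$. Since $\Omega^+(\x)\subseteq E$, the law given by Theorem~\ref{thm:witness} has the required properties.
\end{proof}

\section{Sharpness}

In this section we show that the constant $e$ cannot be reduced, even by replacing Gaffke's bound with another procedure. The extremal samples have non-zero entries on widely separated scales. At such a sample, the half-space that defines Gaffke's bound cuts off what is essentially a $k$-dimensional simplex, and domination corresponds to a box inscribed in it. The largest inscribed box has relative volume $k!/k^k$, and the $k$th root of this ratio tends to $1/e$. We write $(n)_k\coloneqq n!/(n-k)!$.

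\begin{definition}
For $2\leq k\leq n$, a sample $\x$ is \emph{$k$-spread} if it has exactly $k$ non-zero entries and $\xd_i\geq k^k\xd_{i+1}$ for all $i\in[k-1]$. For such a sample, define
\[
\Pi(\x)\coloneqq\prod_{i=1}^k\xd_i,\qquad
L(\x)\coloneqq\frac kn\left(\frac{\alpha\,\Pi(\x)}{2}\right)^{1/k},\qquad
\psi_\x(\y)\coloneqq L(\x)\min_{i\in[k]}\frac{y^{\downarrow}_i}{\xd_i}.
\]
\end{definition}

\begin{proposition}
\label{prop:spread}
If $\x$ is $k$-spread and $Q\in\Qind$ has $\mu\coloneqq\mmax[Q]<\infty$, then
\[
Q[\Omega^+(\x)]\leq\frac{2}{\Pi(\x)}\left(\frac{n\mu}{k}\right)^k=\alpha\left(\frac{\mu}{L(\x)}\right)^k.
\]
If $Q\in\Qiid$, this upper bound may be multiplied by $(n)_k/n^k$.
\end{proposition}

\begin{proof}
Let $I_1\coloneqq[\xd_1,\infty)$ and $I_j\coloneqq[\xd_j,\xd_{j-1})$ for $2\leq j\leq k$. Put $M_j\coloneqq\sum_{l=1}^nQ[X_l\in I_j]$ and $z_j\coloneqq\xd_jM_j$. Then $\sum_jz_j\leq\sum_lE_Q[X_l]\leq n\mu$.

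If $\x\leq\X$, then the $k$ largest entries of $\X$ lie in $I_{j_1},\ldots,I_{j_k}$ for some sequence $j_1\leq\cdots\leq j_k$ with $j_i\leq i$ for all $i$. Fix such a sequence, and let $n_j$ be the number of its terms equal to $j$. These counts determine the sequence. If it occurs, there are disjoint sets of indices, of sizes $n_1,\ldots,n_k$, whose observations lie in $I_1,\ldots,I_k$ respectively. By independence and a union bound over the index sets, this has probability at most
\begin{equation}
\label{eq:pattern}
\prod_{j=1}^k\frac{M_j^{n_j}}{n_j!}=\frac1{\xd_{j_1}\cdots\xd_{j_k}}\prod_{j=1}^k\frac{z_j^{n_j}}{n_j!}.
\end{equation}
For the sequence $j_i=i$, the AM--GM inequality bounds this quantity by $(n\mu/k)^k/\Pi(\x)$. Every other sequence has $\xd_{j_1}\cdots\xd_{j_k}\geq k^k\,\Pi(\x)$. By the multinomial theorem, the other sequences together contribute at most $(n\mu)^k/(k!\,k^k\,\Pi(\x))$. Adding the two contributions proves the first claim.

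In the i.i.d.\ case there are $(n)_k/\prod_jn_j!$ choices of index sets, each with probability $\prod_j(M_j/n)^{n_j}$. So the bound in Equation~\ref{eq:pattern} acquires the factor $(n)_k/n^k$.
\end{proof}

\begin{proposition}
\label{prop:rival}
If $\x$ is $k$-spread, then $\psi_\x$ is a monotone $\Qind$-valid $\alpha$-LCB with $\psi_\x(\x)=L(\x)$.
\end{proposition}

\begin{proof}
Only validity needs proof. Let $Q\in\Qind$ and $\mu\coloneqq\mmax[Q]$. If $\mu$ is 0 or $\infty$, then $\psi_\x(\X)\leq\mu$ almost surely. Otherwise the sample $\x'\coloneqq(\mu/L(\x))\,\x$ is $k$-spread and has $L(\x')=\mu$. The set $\{\psi_\x>\mu\}$ is contained in $\Omega^+(\x')$, which has probability at most $\alpha$ by Proposition~\ref{prop:spread}.
\end{proof}

\begin{theorem}
\label{thm:minimax}
For every $c\in(0,e)$ there exist $n$ and $\alpha$ such that no $\Qiid$-valid $\alpha$-LCB $\varphi$, monotone or not, is $c$-competitive. In fact, for each such $\varphi$ there are a sample $\x$ and a monotone $\Qind$-valid $\alpha$-LCB $\psi$ with $\psi(\x)>c\,\varphi(\x)$.
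\end{theorem}

\begin{proof}
By Stirling's formula, we can choose $k\geq2$ with
\[
c_k\coloneqq\left(\frac{k^k}{32\,k^3\,k!}\right)^{1/k}>c.
\]
Put $n\coloneqq k^2$ and $R\coloneqq k^k$. Let $F$ place mass $1/(nR^j)$ at $R^j$ for each $j\in[n]$, and its remaining mass at 0. Then $\mu[F]=1$. The mass away from 0 is at most $1/(3n)$, so $F[\{0\}]^{n-k}\geq1/2$.

The sum of a $k$-element subset of $[n]$ takes at most $kn=k^3$ values. Hence some sum $d$ is shared by at least $\binom nk/k^3$ subsets. Let $E$ consist of the samples with exactly $k$ non-zero entries, where these entries are the $R^j$ with $j$ ranging over one of those subsets. Every $\x\in E$ is $k$-spread and has $\Pi(\x)=R^d$. Each subset gives $(n)_k$ samples, and $(n)_k\geq n^k(1-k(k-1)/(2n))\geq n^k/2$. Therefore
\[
F^{\otimes n}[E]\geq\frac1{k^3}\binom nk(n)_k\,\frac{1}{2n^kR^d}\geq\frac{n^k}{8\,k^3\,k!\,R^d}.
\]
Define $\alpha$ to be half of the last expression. Then $0<\alpha\leq1/2$ and $F^{\otimes n}[E]>\alpha$.

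If $\varphi$ is $\Qiid$-valid, it follows that $\varphi(\x)\leq\mu[F]=1$ for some $\x\in E$. At that sample, the bound of Proposition~\ref{prop:rival} satisfies
\[
\psi_\x(\x)=\frac kn\left(\frac{\alpha R^d}{2}\right)^{1/k}=c_k>c\geq c\,\varphi(\x).\qedhere
\]
\end{proof}

The next result shows that either of the first two inequalities in Theorem~\ref{thm:sandwich} can account for the whole factor of $e$.

\begin{theorem}
\label{thm:sharp}
Let $c\in(0,e)$. Each of the following inequalities holds for some $n$, $\alpha$, sample $\x$ and monotone total preorder $D$:
\begin{enumerate}
\item[(a)] $\N(\x;\Qind,D)>c\,\G_D(\x)$;
\item[(b)] $\N(\x;\Qiid,D)>c\,\N(\x;\Qind,D)$.
\end{enumerate}
\end{theorem}

\begin{proof}
In both parts $\x$ is $k$-spread and $D$ is the order induced by $\psi_\x$. This order is monotone, and $\Omega(\x,D)=\Omega^+(\x)$. Proposition~\ref{prop:spread} therefore gives
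\begin{equation}
\label{eq:nested_lower}
\N(\x;\Qind,D)\geq L(\x),\qquad
\N(\x;\Qiid,D)\geq L(\x)\left(\frac{n^k}{(n)_k}\right)^{1/k}.
\end{equation}

For (a), take $n$, $\alpha$ and $\x$ from the proof of Theorem~\ref{thm:minimax} with $\varphi=\G$. Then $\G_D(\x)\leq\G(\x)\leq1$, while $L(\x)=c_k>c$.

For (b), take $k=n$ and any $n$-spread sample whose smallest entry is 1. Choose $\alpha<1/\Pi(\x)$, and put $\tau\coloneqq(\alpha\,\Pi(\x))^{1/n}<1$. For $\mu\in(\tau,1)$, the product of the laws $(1-\mu/x_i)\delta_0+(\mu/x_i)\delta_{x_i}$ has all marginal means equal to $\mu$. It gives the point $\x$ probability $\mu^n/\Pi(\x)>\alpha$. Hence $\N(\x;\Qind,D)\leq\tau$. On the other hand, the second bound in~\eqref{eq:nested_lower} reads
\[
\N(\x;\Qiid,D)\geq\tau\left(\frac{n^n}{2\,n!}\right)^{1/n}.
\]
The factor multiplying $\tau$ tends to $e$, so it exceeds $c$ for large $n$.
\end{proof}

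\begin{remark}
\label{rem:level}
These constructions use very small $\alpha$, but a substantial gain is already possible at the 95\% level. Take $n=2$, $\alpha=1/20$ and $\x=(20,1)$, so that $\G(\x)=1$. For a law $F$ with mean $\mu$, let $u\coloneqq F[[20,\infty)]$ and $v\coloneqq F[[1,20)]$. Then $20u+v\leq\mu$, and
\[
F^{\otimes2}[\Omega^+(\x)]=u^2+2uv\leq u(2\mu-39u)\leq\mu^2/39.
\]
Thus $\sqrt{39/20}\cdot\mathbf{1}_{\Omega^+(\x)}$ is a monotone $\Qiid$-valid $\alpha$-LCB, and it exceeds $1.39\,\G(\x)$ at $\x$.
\end{remark}

\section{Conclusion}

We have shown that choosing another monotone order and assuming identical distributions can together raise Gaffke's bound by at most a factor of $e$, and that no valid procedure has a better guarantee uniformly in the sample size and level. The same argument locates the Buehler bound of every monotone order to within that factor. The best constant at a fixed level remains open. For Gaffke's bound at $\alpha=0.05$, Theorem~\ref{thm:competitive} and Remark~\ref{rem:level} place it between $1.39$ and $e$.

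\section{Disclosure}

This document was written by an AI system. Its proofs have not been refereed or machine-checked.

\begin{thebibliography}{99}

\bibitem{buehler} R.~J. Buehler. Confidence intervals for the product of two binomial parameters. \emph{J. Amer. Statist. Assoc.} 52 (1957), 482--493.

\bibitem{grunbaum} B.~Gr\"unbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. \emph{Pacific J. Math.} 10 (1960), 1257--1261.

\bibitem{anderson} T.~W. Anderson. Confidence limits for the expected value of an arbitrary bounded random variable with a continuous distribution function. \emph{Bull. Int. Statist. Inst.} 43 (1969), 249--251.

\bibitem{fienberg} S.~E. Fienberg, J.~Neter and R.~A. Leitch. Estimating the total overstatement error in accounting populations. \emph{J. Amer. Statist. Assoc.} 72 (1977), 295--302.

\bibitem{shorack} G.~R. Shorack and J.~A. Wellner. \emph{Empirical Processes with Applications to Statistics}. Wiley, 1986.

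\bibitem{stanley} R.~P. Stanley and J.~Pitman. A polytope related to empirical distributions, plane trees, parking functions, and the associahedron. \emph{Discrete Comput. Geom.} 27 (2002), 603--634.

\bibitem{gaffke} N.~Gaffke. Three test statistics for a nonparametric one-sided hypothesis on the mean of a nonnegative variable. \emph{Math. Methods Statist.} 14 (2005), 451--467.

\bibitem{lv} L.~Lov\'asz and S.~Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms} 30 (2007), 307--358.

\bibitem{gat} Y.~Gat. A rigorous lower confidence bound for the expectation of a positive random variable. arXiv:0810.1374, 2008.

\bibitem{lmt} E.~Learned-Miller and P.~S. Thomas. A new confidence interval for the mean of a bounded random variable. arXiv:1905.06208, 2019.

\bibitem{bissias} G.~Bissias. Algorithms for approximating conditionally optimal bounds. arXiv:2507.15529, 2025.

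\bibitem{lmb} E.~Learned-Miller and G.~Bissias. On the admissibility of bounds on the mean of discrete, scalar probability distributions from an i.i.d.\ sample. arXiv:2502.17223, 2025; version of September 2026.

\bibitem{blm} G.~Bissias and E.~Learned-Miller. On the order-conditional optimality of Gaffke's bound. arXiv:2607.22971, 2026.

\bibitem{fu} W.~Fu, Y.~Han, G.~Wang, J.~Yan, P.~Zhang and Z.~Zhou. Sharp small-deviation inequalities for sums of independent nonnegative random variables. arXiv:2607.23980, 2026.

\bibitem{ming} J.~Ming, A.~Ramdas, Y.~Shen, R.~Wang and I.~Waudby-Smith. A triply efficient finite-sample confidence interval for bounded means. arXiv:2607.18661, version of December 2026.

\bibitem{phan} M.~Phan and E.~Learned-Miller. Towards automated confidence bound provers and searchers. arXiv:2607.10379, 2026.

\bibitem{vt} N.~Vlassis and P.~S. Thomas. An exact distribution-free test for means of nonnegative random variables. arXiv:2607.08415, 2026.

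\end{thebibliography}

\end{document}
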